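# Exact Optimality of Single Parameter Self-Tuning Control

Claude

*Autonomous unpublished manuscript*

***Abstract*—A controller can speed up learning by probing the plant. We ask whether this can improve the transient of the least squares self-tuning regulator for a first order system with unknown pole, and prove that it cannot. With Gaussian noise and any Gaussian prior, the self-tuning regulator is the unique minimizer of the accumulated state variance on every finite horizon. The same holds when the pole drifts as a random walk or a stable Gauss–Markov process, at any speed. This solves a dual control problem in which the dual effect is present: every other controller loses at least the full energy of its probing signal. For drift variance at most one, the optimal regulator also has the largest accumulated estimation error of all control laws. The optimality fails if the unknown parameter multiplies a delayed state, and in high dimension it fails by an arbitrarily large factor.**

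## I. Introduction

The self-tuning regulator [3] estimates the plant by least squares and then acts as if the estimate were correct. Its optimality theory is mainly asymptotic. The best logarithmic growth rate of the regret was established in [12], [13] and [10], and finite time regret bounds were derived in [18]. For the system $x_{t+1}=ax_t+u_t+w_t$, Rantzer [15] studied the transient. He gave one bound on the estimation error, common to all control laws, and another on the state variance under self-tuning. For a drifting pole, Meyn and Caines [14] proved mean square stability of the corresponding Kalman filter based regulator.

Exact optimality is the subject of dual control [8]. For minimum variance control with Gauss–Markov parameters, the Bellman equation was derived by Åström and Wittenmark [2]. Solutions are known numerically [1] or when the uncertainty takes finitely many values [19], [5]. A continuous time version leads to a partial differential equation [6]. The usual reason for certainty equivalence to be optimal is that the input has no effect on future uncertainty [4], and this reason is not available here. Recent work on Gaussian problems in which the loss depends only on the parameter and the current input includes [20] and [9]. Explicit solutions have also been found for worst case criteria [16], [17]. Closest to our result is that of Ho [11], who shows for the same plant, with bounded adversarial disturbances, that cancelling the midpoint of the interval of consistent poles minimizes the worst case peak.

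The two halves of [15] suggest a question. The input can reduce the estimation error as much as we like, and the estimation error determines the later state variance. *Is there any prior, initial state or horizon for which it pays to do so?* We prove that there is none, for constant as well as drifting poles. To our knowledge, this regulator was previously known to be optimal only for one step or, with a constant pole, asymptotically. The proof does not compute the value function. It identifies four inequalities for its derivatives that are preserved by the backward recursion.

Section II fixes the model. Section III bounds what probing can gain in estimation accuracy, and section IV shows that the gain never covers the cost. Section V gives three nearby problems in which probing does pay.

## II. Notation and Preliminaries

Consider the system

$$x_{t+1}=a_tx_t+u_t+w_t,\qquad a_{t+1}=\phi a_t+e_t,\tag{1}$$

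where $x_0$ is given and the variables $a_0\sim N(\widehat a_0,P_0)$, $w_t\sim N(0,1)$ and $e_t\sim N(0,q)$ are independent. We assume $P_0>0$, $q\ge0$ and $\gamma:=\phi^2\le1$, and exclude the trivial case $\gamma=q=0$. A constant pole corresponds to $\phi=1$, $q=0$. Other known values of the noise variance and the input gain can be removed by scaling.

Let $\mathcal F_t$ be generated by $x_0,\dots,x_t$ and an independent random seed. A *control law* is any choice of $\mathcal F_t$-measurable inputs $u_t$.

*Proposition 1:* Under every control law, the conditional distribution of $a_t$ given $\mathcal F_t$ is $N(\widehat a_t,P_t)$, where

$$s_t=1+P_tx_t^2,\qquad P_{t+1}=\frac{\gamma P_t}{s_t}+q,\tag{2}$$

$$\widehat a_{t+1}=\phi\Big(\widehat a_t+\frac{P_tx_t}{s_t}(x_{t+1}-u_t-\widehat a_tx_t)\Big).\tag{3}$$

Moreover, with $v_t=u_t+\widehat a_tx_t$,

$$x_{t+1}=v_t+\sqrt{s_t}\,\varepsilon_t,\tag{4}$$

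where $\varepsilon_t$ is standard normal and independent of $\mathcal F_t$.

We call $v_t$ the *probing signal*. The *self-tuning regulator* is the law $u_t=-\widehat a_tx_t$, that is $v\equiv0$, and a star marks the quantities it generates. Note that $\mathbb EP_t=\mathbb E(\widehat a_t-a_t)^2$, and that $q\le P_t\le P_0+tq$ for $t\ge1$. For a constant pole,

$$\widehat a_t=\frac{\widehat a_0/P_0+\sum_{k<t}(x_{k+1}-u_k)x_k}{1/P_0+\sum_{k<t}x_k^2},\tag{5}$$

which becomes the estimate of [15] as $P_0\to\infty$.

Let $\chi_m^2$ denote a chi-square variable with $m$ degrees of freedom.

*Proposition 2:* If $f$ is bounded and continuous on $[0,\infty)$, and $F$ has a bounded continuous derivative there, then

$$\mathbb E[\chi_m^2f(\chi_m^2)]=m\,\mathbb Ef(\chi_{m+2}^2),\tag{6}$$

$$\mathbb EF(\chi_{m+2}^2)-\mathbb EF(\chi_m^2)=2\,\mathbb EF'(\chi_{m+2}^2).\tag{7}$$

If $\varepsilon$ is standard normal, then $(v+\sqrt s\,\varepsilon)^2$ is distributed as $s\chi_{1+2K}^2$, where $K$ is Poisson with mean $v^2/(2s)$.

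*Proposition 3:* Let $z>0$ and $y_m=(1+z\chi_m^2)^{-1}$. Then

$$\mathbb E[y_1(1-y_1)]\le\tfrac12\mathbb Ey_1,\tag{8}$$

$$1+\tfrac1z\mathbb Ey_1+\tfrac32\mathbb Ey_1^2\le\tfrac1z+\tfrac32,\tag{9}$$

$$\big(1+\tfrac14\min(z,1)\big)\mathbb Ey_3+\tfrac52z\,\mathbb Ey_3^2\le1.\tag{10}$$

The three propositions are proved in the Appendix.

## III. The Value of Probing for Estimation

The first theorem limits how much estimation accuracy a probing signal can buy.

*Theorem 4:* Let $\mu_1,\dots,\mu_N>0$ satisfy $\max(1,q)\,\mu_{t+1}\le\mu_t$. Then every control law gives

$$0\le\sum_{t=1}^N\mu_t\big(\mathbb EP_t^*-\mathbb EP_t\big)\le\sum_{t=1}^{N-1}\mu_{t+1}\mathbb E[P_tv_{t-1}^2].\tag{11}$$

*Remark 1.* For $q\le1$ we may take $\mu_t\equiv1$. The left inequality then says that the self-tuning regulator *maximizes* $\sum_{t\le N}\mathbb E(\widehat a_t-a_t)^2$ over all control laws. The right inequality bounds the total benefit of a probe, however long it is exploited.

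To prepare for the proof, put $\bar q=\min(q,1)$ and $b=1+\bar q/4$. Let $U(P,s)$ be continuously differentiable on the set

$$D=\{(P,s):P>0,\ P\ge q,\ s\ge1\}.$$

Write $U_P$ and $U_s$ for its partial derivatives, and define

$$\alpha_U=PU_P-sU_s,\qquad \beta_U=(P-q)U_P-sU_s.$$

Let $\mathcal C$ be the class of such functions that satisfy, throughout $D$,

$$\begin{aligned}
&\text{(C1)}\quad 0\le-U_s\le P, &\qquad&\text{(C2)}\quad U_P\le\tfrac1P+\tfrac32,\\
&\text{(C3)}\quad \alpha_U\ge0, &&\text{(C4)}\quad \beta_U\le b+\tfrac52(P-q).
\end{aligned}$$

With $\kappa=1-q/P\in[0,1]$ we have

$$\beta_U=\kappa\,\alpha_U+(1-\kappa)(-sU_s).\tag{12}$$

In particular, $\beta_U\ge0$ for $U\in\mathcal C$.

*Lemma 5:* Let $U\in\mathcal C$ and $(P,s)\in D$. For $r\ge0$ define

$$F(r)=U\Big(\frac{\gamma P}{1+Pr}+q,\ 1+Pr\Big).$$

Then, for $m\ge3$, $v\in\mathbb R$ and standard normal $\varepsilon$,

$$0\le-\mathbb EF'(s\chi_m^2)\le P,\tag{13}$$

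$$0\le\mathbb EF(s\varepsilon^2)-\mathbb EF\big((v+\sqrt s\,\varepsilon)^2\big)\le Pv^2.\tag{14}$$

*Proof.* Put $y=(1+Pr)^{-1}$. The chain rule gives

$$-F'(r)=Py\,\beta_U(\gamma Py+q,\ 1/y).$$

By (12) and (C4),

$$0\le-F'(r)\le P\big(by+\tfrac52Py^2\big).$$

The right hand side decreases with $r$, and $s\chi_m^2$ is stochastically at least as large as $\chi_3^2$. Since $\bar q\le\min(P,1)$, inequality (10) with $z=P$ proves (13).

By (7) and (13), for every $m\ge1$,

$$\mathbb EF(s\chi_m^2)-\mathbb EF(s\chi_{m+2}^2)=-2s\,\mathbb EF'(s\chi_{m+2}^2)\in[0,2sP].$$

Hence $\mathbb EF(s\chi_1^2)-\mathbb EF(s\chi_{1+2k}^2)\in[0,2sPk]$ for $k\ge0$. Averaging over the Poisson distribution in Proposition 2 gives (14). □

*Lemma 6:* Let $U\in\mathcal C$ and $0\le\delta\le1/\max(1,q)$. Define

$$V(P,s)=P+\delta\,\mathbb EU(P^+,s^+),$$

where $s^+=1+Ps\chi_1^2$ and $P^+=\gamma P/s^++q$. Then $V\in\mathcal C$.

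*Proof.* Put $y=1/s^+$ and $p=P^+-q=\gamma Py$. A superscript $+$ on a function denotes evaluation at $(P^+,s^+)$. Conditions (C3) and (C1) imply $U_P\ge sU_s/P\ge-s$. Together with (C2), $ps^+\le P$ and $p\le P^+$, this gives

$$-P\le p\,U_P^+\le1+\tfrac32Py.\tag{15}$$

Direct differentiation shows that

$$P\partial_Ps^+=s\partial_ss^+=(1-y)s^+,\qquad P\partial_PP^+=yp,\qquad s\partial_sP^+=-(1-y)p.$$

By (15) and (C1), the derivatives of $U(P^+,s^+)$ are locally bounded by a constant times $1+\chi_1^2$. Thus $V$ is continuously differentiable, and

$$PV_P=P+\delta\,\mathbb E\big[y\,pU_P^++(1-y)s^+U_s^+\big],\tag{16}$$

$$-sV_s=\delta\,\mathbb E\big[(1-y)\beta_U^+\big].\tag{17}$$

Adding the two identities gives

$$\alpha_V=P+\delta\,\mathbb E\big[p\,U_P^+\big].\tag{18}$$

We now verify the four conditions for $V$.

(C1). With $F$ as in Lemma 5, $V=P+\delta\,\mathbb EF(s\chi_1^2)$. By (6), $V_s=\delta\,\mathbb EF'(s\chi_3^2)$, so (13) applies.

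(C2). Drop the nonpositive term containing $U_s^+$ from (16) and use (15) to get

$$V_P\le1+\tfrac1P\mathbb Ey+\tfrac32\mathbb Ey^2.$$

The right hand side is largest at $s=1$, where (9) with $z=P$ applies.

(C3). This follows from (18) and the lower bound in (15).

(C4). Let $g=\mathbb Ey$ and $h=\mathbb E[y(1-y)]$. From (15), (17), (18) and (C4) for $U$,

$$\alpha_V\le1+P+\tfrac32Pg,\qquad -sV_s\le b(1-g)+\tfrac52\delta Ph.$$

Insert these bounds in (12). Since $(1-\kappa)\delta P=\delta q\le\bar q$,

$$\beta_V\le\kappa\Big[1+P+\tfrac32Pg+\tfrac52\bar qh\Big]+(1-\kappa)\Big[b(1-g)+\tfrac52\bar qh\Big].$$

The bounds $h\le1-g$, $h\le\frac14$ and $\bar q\le P$ give

$$\tfrac52\bar qh\le\tfrac32P(1-g)+\tfrac14\bar q,$$

so the first bracket is at most $b+\frac52P$. By (8) with $z=Ps$, we also have $\frac52\bar qh\le\frac54\bar qg\le bg$, so the second bracket is at most $b$. Therefore $\beta_V\le b+\frac52\kappa P=b+\frac52(P-q)$. □

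*Proof of Theorem 4.* Let $U_N(P,s)=P$, which belongs to $\mathcal C$. For $t=N-1,\dots,1$, define

$$U_t(P,s)=P+\frac{\mu_{t+1}}{\mu_t}\mathbb EU_{t+1}(P^+,s^+).$$

By Lemma 6, every $U_t$ belongs to $\mathcal C$. Also $0\le U_t\le N(P+Nq)$, so the values of $U_t$ along a trajectory are bounded.

Fix a control law. For $1\le t<N$, put

$$\Delta_t=\mu_tU_t(P_t,s_{t-1})-\mu_tP_t-\mu_{t+1}\mathbb E\big[U_{t+1}(P_{t+1},s_t)\mid\mathcal F_{t-1}\big].$$

The variables $P_t$, $s_{t-1}$ and $v_{t-1}$ are $\mathcal F_{t-1}$-measurable. By (2), $U_{t+1}(P_{t+1},s_t)=F(x_t^2)$, where $F$ is formed from $U_{t+1}$ and $P=P_t$. Hence (4) and (14) give

$$0\le\Delta_t\le\mu_{t+1}P_tv_{t-1}^2.$$

Taking expectations and summing,

$$\sum_{t=1}^{N-1}\mathbb E\Delta_t=\mu_1U_1(P_1,s_0)-\sum_{t=1}^N\mu_t\mathbb EP_t.$$

The pair $(P_1,s_0)$ does not depend on the control law. For the self-tuning regulator all $\Delta_t$ vanish, so $\mu_1U_1(P_1,s_0)=\sum_t\mu_t\mathbb EP_t^*$. This proves (11). □

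## IV. Optimality of Self-Tuning Control

Given weights $\lambda_1\ge\dots\ge\lambda_T>0$, consider the cost

$$J=\sum_{t=1}^T\lambda_t\,\mathbb Ex_t^2.$$

Define $c_T=0$ and $c_t=\lambda_{t+1}+qc_{t+1}$ for $t=T-1,\dots,0$. The main result is the following.

*Theorem 7:* For every initial state, prior, horizon, $|\phi|\le1$ and $q\ge0$, every control law for (1) satisfies

$$\sum_{t=1}^T\lambda_t\mathbb Ev_{t-1}^2\ \le\ J-J^*\ \le\ \sum_{t=1}^T\mathbb E\big[(\lambda_t+c_tP_t)v_{t-1}^2\big].\tag{19}$$

In particular, the self-tuning regulator minimizes $J$, and every minimizer has $v_0=\dots=v_{T-1}=0$ almost surely.

*Remark 2.* The left hand side of (19) is the immediate cost of probing, so no part of that cost is ever recovered. Equality holds when only $v_{T-1}$ is nonzero. The optimal law does not depend on $T$, so it also minimizes the infinite horizon discounted cost and the long run average cost. This applies in particular to the regulator analysed in [14].

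*Remark 3.* Let the pole be constant. If a control law does at least as well as the self-tuning regulator for every fixed value of $a$, then averaging over the prior shows that it coincides with that regulator almost surely. For $x_0=0$ and $\lambda_t\equiv1$, identity (20) below gives the smallest achievable regret as

$$J^*-T=\sum_{t=0}^{T-2}\mathbb EP_t^*.$$

Moreover $1/P_{t-2}^*\ge\varepsilon_0^2+\dots+\varepsilon_{t-4}^2$ by (2) and (4). Hence, for every prior and $t\ge6$,

$$\mathbb E(x_t^*)^2=1+\mathbb EP_{t-2}^*\le1+\frac1{t-5}.$$

This is a prior-averaged counterpart of the bound $1+704(t-2)^2/(t-9)^3$ stated in [15] for fixed $a$.

*Proof of Theorem 7.* By (4), $\mathbb E[x_t^2\mid\mathcal F_{t-1}]=v_{t-1}^2+s_{t-1}$. By (2),

$$P_ts_{t-1}=\gamma P_{t-1}+qs_{t-1}.$$

(A cancellation of this kind underlies the stability analysis in [14], and has a deterministic analogue in [11].) Since $s_t=1+P_tx_t^2$, it follows for $t\ge1$ that

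$$\mathbb Es_t=1+\gamma\,\mathbb EP_{t-1}+q\,\mathbb Es_{t-1}+\mathbb E[P_tv_{t-1}^2].\tag{20}$$

In particular $J^*<\infty$. If some $\mathbb Ev_{t-1}^2$ with $t\le T$ is infinite, then all three members of (19) are infinite. Otherwise all expectations below are finite.

The definition of $c_t$ gives

$$\sum_{t=0}^{T-1}\lambda_{t+1}\mathbb Es_t=c_0s_0+\sum_{t=1}^{T-1}c_t\big(\mathbb Es_t-q\,\mathbb Es_{t-1}\big).$$

Insert (20) and subtract the same identity for the self-tuning regulator. The result is

$$J-J^*=\sum_{t=1}^T\lambda_t\mathbb Ev_{t-1}^2+\sum_{t=1}^{T-1}c_t\mathbb E[P_tv_{t-1}^2]-\gamma\sum_{t=1}^{T-2}c_{t+1}\big(\mathbb EP_t^*-\mathbb EP_t\big).\tag{21}$$

The three sums are the direct cost of probing, the cost of passing the probe through the uncertain pole, and the value of the information gained.

For $T\le2$ the last sum is empty and (19) follows. Suppose $T\ge3$. The sequence

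$$c_t=\sum_{j=0}^{T-1-t}q^j\lambda_{t+1+j}$$

is nonincreasing because $\lambda_t$ is, and $c_t\ge qc_{t+1}$ by definition. Theorem 4 therefore applies with $N=T-2$ and $\mu_t=c_{t+1}$, giving

$$0\le\sum_{t=1}^{T-2}c_{t+1}\big(\mathbb EP_t^*-\mathbb EP_t\big)\le\sum_{t=1}^{T-3}c_{t+2}\mathbb E[P_tv_{t-1}^2]\le\sum_{t=1}^{T-1}c_t\mathbb E[P_tv_{t-1}^2].$$

Since $0\le\gamma\le1$, (19) follows from (21). □

## V. Conclusions and Extensions

For a single unknown pole, the self-tuning regulator is the optimal dual controller. A probe must pass through the uncertain pole before it yields information, and this passage already costs as much as the information is worth.

One might suspect a simpler explanation, such as the known input gain, the absence of an input penalty, or the symmetry between $v$ and $-v$. The following three problems share all these features, yet probing pays in each.

*Terminal cost.* Let the pole be constant and the cost be $\mathbb Ex_T^2$ with $T\ge4$. Take $v_0=M$ and $v_t=0$ afterwards. By (20), $\mathbb Ex_T^2=1+\mathbb EP_{T-2}$. This exceeds one for $M=0$ and tends to one as $M\to\infty$. Hence the monotonicity of the weights cannot simply be dropped.

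*A delayed state.* Consider

$$x_{t+1}=ax_{t-1}+u_t+w_t,\qquad x_{-1}=0,\quad x_0=1,$$

with constant $a\sim N(0,P_0)$. Take $u_0=M$, followed by $u_t=-\mathbb E[a\mid\mathcal F_t]\,x_{t-1}$, so that $M=0$ is certainty equivalence. Then $x_1\sim N(M,1)$ and $x_2\sim N(0,1+P_0)$ are independent. With $d=1+1/P_0$, the posterior variances at times 2 and 3 are $1/d$ and $1/(d+x_1^2)$. Thus

$$\sum_{t=1}^4\mathbb Ex_t^2=2+(1+M^2)\Big(1+\frac1d\Big)+(1+P_0)\Big(1+\mathbb E\frac1{d+x_1^2}\Big).$$

Let $P_0\to\infty$. For $M=0$, Jensen's inequality bounds the cost below by $(\frac32-o(1))P_0$. For $M=P_0^{1/4}$, the cost is $(1+o(1))P_0$.

*Several states.* Here the loss is not limited by any constant factor, as the next result shows. Its proof is in the Appendix.

*Theorem 8:* Consider $x_{t+1}=Ax_t+u_t+w_t$ in $\mathbb R^{n+1}$, with $x_0=0$ and independent $w_t\sim N(0,I)$. Let $A$ be constant and independent of the noise, with independent rows distributed as $N(0,\Pi)$, where $\Pi=\operatorname{diag}(1,I_n/n)$. For every $L$ there exist $T$ and $n$ such that the cost $\sum_{t=1}^T\mathbb E|x_t|^2$ of the law $u_t=-\mathbb E[A\mid\mathcal F_t]\,x_t$ exceeds $L$ times the optimal cost.

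Theorem 7 concerns expected cost. We do not know whether, for a constant pole, the self-tuning regulator also minimizes $\mathbb P[x_1^2+\dots+x_T^2>L]$ for every $L$. That would give it the best concentration bound of any controller.

## References

[1] K. J. Åström and A. Helmersson. Dual control of an integrator with unknown gain. *Computers & Mathematics with Applications*, 12(6A), 1986.

[2] K. J. Åström and B. Wittenmark. Problems of identification and control. *Journal of Mathematical Analysis and Applications*, 34:90–113, 1971.

[3] K. J. Åström and B. Wittenmark. On self-tuning regulators. *Automatica*, 9:185–199, 1973.

[4] Y. Bar-Shalom and E. Tse. Dual effect, certainty equivalence, and separation in stochastic control. *IEEE Transactions on Automatic Control*, 19(5):494–500, 1974.

[5] B. Bernhardsson. Dual control of a first-order system with two possible gains. *International Journal of Adaptive Control and Signal Processing*, 3(1):15–22, 1989.

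[6] J. Carruth, M. F. Eggl, C. Fefferman, and C. W. Rowley. Optimal agnostic control of unknown linear dynamics in a bounded parameter range. arXiv preprint, 2023.

[7] H.-F. Chen, P. R. Kumar, and J. H. van Schuppen. On Kalman filtering for conditionally Gaussian systems with random matrices. *Systems & Control Letters*, 13:397–404, 1989.

[8] A. A. Feldbaum. Dual control theory I. *Avtomatika i Telemekhanika*, 21(9):1240–1249, 1960.

[9] I. Gradina. Information-exploration trade-off under identification: Sharp regret constants and probe-variance caps. arXiv:2612.11287, 2026.

[10] L. Guo. Convergence and logarithm laws of self-tuning regulators. *Automatica*, 31(3):435–450, 1995.

[11] D. Ho. Consistent model chasing is minimax optimal: The exact value of scalar adversarial adaptive control under large parametric uncertainty. arXiv:2608.13651, 2026.

[12] T. L. Lai. Asymptotically efficient adaptive control in stochastic regression models. *Advances in Applied Mathematics*, 7:23–45, 1986.

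[13] T. L. Lai and C. Z. Wei. Asymptotically efficient self-tuning regulators. *SIAM Journal on Control and Optimization*, 25(2):466–481, 1987.

[14] S. P. Meyn and P. E. Caines. A new approach to stochastic adaptive control. *IEEE Transactions on Automatic Control*, 32(3):220–226, 1987.

[15] A. Rantzer. Concentration bounds for single parameter adaptive control. In *Proceedings of the American Control Conference*, 2018.

[16] A. Rantzer. On minimax optimal dual control for fully actuated systems. arXiv:2511.22753, 2025.

[17] A. Rantzer. Minimax optimal dual control – The single input case. arXiv:2604.18550, 2026.

[18] R. Singh, A. Mete, A. Kar, and P. R. Kumar. Finite time regret bounds for minimum variance control of autoregressive systems with exogenous inputs. arXiv:2305.16974, 2023.

[19] J. Sternby. A simple dual control problem with an analytical solution. *IEEE Transactions on Automatic Control*, 21(6):840–844, 1976.

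[20] Y. Wang, Y. Ju, and H. Hjalmarsson. Dual effect and certainty equivalence revisited for a linear-Gaussian dual control problem. arXiv:2610.30034, 2026.

## Appendix: Remaining Proofs

*Proof of Proposition 1.* This is the conditionally Gaussian Kalman filter [2], [7]. Assume the claim about $a_t$. Given $\mathcal F_t$, the values $x_t$ and $u_t$ are fixed, while $a_t,w_t,e_t$ are independent Gaussian variables. So $(x_{t+1},a_{t+1})$ is conditionally Gaussian, with means $v_t$ and $\phi\widehat a_t$, variances $s_t$ and $\gamma P_t+q$, and covariance $\phi P_tx_t$. This gives (4), and conditioning on $x_{t+1}$ gives (2) and (3). □

*Proof of Proposition 2.* These facts are classical. The chi-square densities satisfy $rp_m(r)=mp_{m+2}(r)$, which gives (6). They also satisfy $2p_{m+2}'=p_m-p_{m+2}$ and $p_{m+2}(0)=0$, so integration by parts gives (7). The last statement is the Poisson mixture representation of the noncentral chi-square distribution. □

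*Proof of Proposition 3.* Put $g_m=\mathbb Ey_m$ and $h_m=\mathbb E[y_m(1-y_m)]$. Since $1-y_m=z\chi_m^2y_m$, (6) and (7) give

$$1-g_m=mz\,g_{m+2},\qquad g_m-g_{m+2}=2z\,\mathbb Ey_{m+2}^2=\frac{2h_m}m.\tag{22}$$

In particular $h_1=(g_1-g_3)/2$, which proves (8).

It also follows that $\mathbb Ey_1^2=g_1-h_1=(g_1+g_3)/2$. Using $g_3\ge g_5$,

$$\tfrac32\big(1-\mathbb Ey_1^2\big)=\tfrac34z(g_3+3g_5)\ge3zg_5=1-g_3=1-\frac{1-g_1}z,$$

which is (9).

For (10), note first that $\mathbb Ey_3^2=g_3-h_3\le g_3-\frac23h_3=g_5$. Hence

$$\tfrac52z\,\mathbb Ey_3^2\le\tfrac52zg_5=\tfrac56(1-g_3),$$

and it suffices to prove

$$\big(1+\tfrac32\min(z,1)\big)g_3\le1.\tag{23}$$

Since $g_3$ decreases with $z$, we may assume $z\le1$. Jensen's inequality gives $g_3\ge1/(1+3z)\ge\frac14$ and $h_3\le g_3(1-g_3)\le\frac34g_3$. Thus $g_5=g_3-\frac23h_3\ge\frac12g_3$. It follows that $1-g_3=3zg_5\ge\frac32zg_3$, which is (23). □

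*Proof of Theorem 8.* As in Proposition 1, the rows of $A$ are conditionally independent given $\mathcal F_t$, with common covariance $\Pi_t=(\Pi^{-1}+\sum_{j<t}x_jx_j^\top)^{-1}$. Moreover

$$x_{t+1}=v_t+\sqrt{s_t}\,\varepsilon_t,\qquad s_t=1+x_t^\top\Pi_tx_t,$$

where $v_t=u_t+\mathbb E[A\mid\mathcal F_t]\,x_t$ and the $\varepsilon_t=(\zeta_t,\eta_t)\in\mathbb R\times\mathbb R^n$ are independent standard normal vectors. Take $v_0=(M,0,\dots,0)$ and $v_t=0$ for $t\ge1$. The cost is

$$M^2+(n+1)\sum_{t=0}^{T-1}\mathbb Es_t.\tag{24}$$

We first let $n\to\infty$ with $T$ and $M$ fixed. Let $\theta_t$ be the first coordinate of $x_t$, and put $H_{ij}=\eta_{i-1}^\top\eta_{j-1}/n$. Since $s_t=\det\Pi_t/\det\Pi_{t+1}$, Sylvester's determinant identity gives

$$s_1\cdots s_t=\det\Big(I+\big[\theta_i\theta_j+\sqrt{s_{i-1}s_{j-1}}\,H_{ij}\big]_{i,j=1}^t\Big).\tag{25}$$

By induction, $s_t$ is a continuous function of $\zeta$ and the positive semidefinite matrix $H$, and this function does not depend on $n$. The bound $s_t\le1+\theta_t^2+s_{t-1}H_{tt}$ shows that $\mathbb Es_t^2$ is bounded uniformly in $n$. As $H\to I$ in probability, $\mathbb Es_t$ converges to the value obtained with $H=I$.

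Now set $H=I$ and define $R_t=1+\sum_{i=1}^t\theta_i^2/(1+s_{i-1})$. The determinant in (25) equals $R_t\prod_{i=1}^t(1+s_{i-1})$, so

$$s_t=(1+s_{t-1})\frac{R_t}{R_{t-1}}=1+s_{t-1}+\frac{\theta_t^2}{R_{t-1}}.$$

The first equality and $s_0=R_0=1$ give $s_t/R_t=1+\sum_{j=0}^{t-1}1/R_j$. Since $\theta_{t+1}^2=s_t\zeta_t^2$ for $t\ge1$, the second gives

$$\mathbb Es_1=3+M^2,\qquad \mathbb Es_{t+1}-\mathbb Es_t=2+\sum_{j=0}^{t-1}\mathbb E\frac1{R_j}\quad(t\ge1).\tag{26}$$

For $M=0$ we have $\mathbb ER_j\le1+j$. By Jensen's inequality, the increment in (26) is at least $\log(t+1)$. Therefore $\mathbb Es_t\ge\log t!$ and

$$\sum_{t<T}\mathbb Es_t\ge\big(\tfrac12-o(1)\big)T^2\log T\qquad(T\to\infty).$$

For $M=\sqrt T$ and $j\ge1$ we have $R_j\ge1+(M+\zeta_0)^2/2$, so

$$\mathbb E\frac1{R_j}\le\frac8T+\mathbb P\big[|\zeta_0|>M/2\big]\le\frac{12}T.$$

The increments in (26) are then at most $15$ for $t<T$, and $\sum_{t<T}\mathbb Es_t\le16T^2$.

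By (24), the ratio of the two costs converges as $n\to\infty$ to a limit of at least $(\frac1{32}-o(1))\log T$. Choosing first $T$ and then $n$ large completes the proof. □
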